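# Tilting vectors and the rank facet of the random set covering polytope

Claude

*Autonomous unpublished manuscript*

**Abstract:** The rank inequality of a set covering instance bounds the number of chosen elements from below by the optimal value. Its tilting vectors describe how it can be rotated, and it is a facet when no rotation is possible. We study these vectors on random instances with $n$ elements and $m=n^{\Theta(1)}$ subsets, each containing each element independently with a fixed probability $p$. We show that, with high probability, the inequality is a facet if and only if there are at least $n$ minimum covers and every element lies in one of them. This holds for every $m$ when $p\geqslant 0.4$, and for all but polylogarithmically many values of $m$ otherwise. For every $p$, we locate the sharp threshold of the facet property and determine how well the classical criteria detect it. When $m$ is chosen uniformly on a logarithmic scale, the inequality is a facet with probability tending to one, but Sassano's critical graph is connected only with limiting probability $\ln(1-p^2)/\ln(1-p)$.

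**Keywords:** Set covering, facets, tilting, random instances, critical graph

## 1 Introduction

Let $\mathcal E$ be a set of $n$ elements and $\mathcal S$ a family of $m$ subsets of $\mathcal E$, with incidence matrix $B$. A cover is a set of elements meeting every subset in $\mathcal S$. The smallest size of a cover is

$$\gamma=\min\{\mathbb 1x : Bx\geqslant \mathbb 1,\ x\in\{0,1\}^n\}.$$

The set covering polytope $\mathcal Q$ is the convex hull of the covers. We call $\mathbb 1x\geqslant\gamma$ its *rank inequality*.

Two classical criteria address whether this inequality is a facet. Cornuéjols and Sassano (1989) showed that it is necessary for every cutset to be critical. Sassano (1989) showed that it is sufficient for the critical graph to be connected. Lamothe et al. (2023), building on the tilting procedure of Chvátal et al. (2013), explained both criteria through *tilting vectors*, which are the vectors orthogonal to all minimum covers. A non-critical cutset produces a tilting vector with two distinct entries. An edge of the critical graph forces two entries of every tilting vector to agree.

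This leads to the question studied here: *what are the tilting vectors of a typical instance, and how much of the truth do the two criteria capture?*

Let $N$ be the number of minimum covers and $U$ the set of elements lying in none of them. A non-null tilting vector exists for trivial reasons when $N<n$ or $U\neq\emptyset$. We show that, on random instances, these are essentially the only reasons.

Work on random set covering has concentrated on the optimal value and on algorithms (Vercellis, 1984; Telelis and Zissimopoulos, 2005; Arpino et al., 2023). For the related domination number, two-point concentration is known (Wieland and Godbole, 2001; Bohman et al., 2024), and Zhou et al. (2026) use the near-independence of pairs of solutions. Our second moment estimates are of the same kind. We are not aware of earlier results on the dimension of the optimal face in this model.

The closest results on rank concern matrices with *independent* rows having $k$ ones each. Calkin (1997) and Cooper et al. (2019) study them modulo 2. Ferber et al. (2022) prove that the square matrix is nonsingular with high probability when $(1+\varepsilon)\ln n\leqslant k\leqslant n/2$. We borrow counting arguments from this literature. Its theorems do not apply directly, because minimum covers are dependent and may have far fewer than $\ln n$ elements.

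Throughout, the entries of $B$ are independent and equal to 1 with a fixed probability $p\in(0,1)$. We set $q=1-p$ and assume $n^a\leqslant m\leqslant n^b$ for fixed $0<a<b$. Our contributions, which hold with high probability, are the following.

- The rank inequality is a facet if and only if $N\geqslant n$ and $U=\emptyset$ (Theorem 1). We exclude $O(\ln^{11}n)$ explicit values of $m$ when $p<0.4$, and none otherwise. The sharp threshold is found without any exclusion (Theorem 2).
- The two obstructions lead to very different tilted inequalities. Near the threshold, for non-excluded $m$ and $N\geqslant n$, we list all the facets containing the optimal face, and their coefficients are binary (Theorem 3). When $U=\emptyset$ and the inequality is not a facet, all these facets have at least $(\ln n)^{\Omega(1)}$ distinct coefficients (Theorem 4).
- The cutset condition holds exactly when $U=\emptyset$. It is sufficient for a facet when $m\leqslant n^{\ln(1/q)}$, and this exponent cannot be raised (Theorem 5).
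- The critical graph passes from complete to edgeless at an explicit threshold, long before the facet is lost (Theorem 6 and Corollary 2).

Section 2 gives the notations and preliminaries. Section 3 compares the covers with a binomial hypergraph. Section 4 characterizes when the rank inequality is a facet, and Section 5 describes its tilted inequalities. Section 6 treats the two classical criteria, and Section 7 concludes.

## 2 Notations and preliminaries

We identify sets with their incidence vectors and write $\mathbf e_u$ for a unit vector. For a family $F$ of sets, $T(F)$ is the space of real vectors orthogonal to all members of $F$, and $U(F)$ is the set of elements in no member of $F$. The space of tilting vectors is $T=T(F)$ for the family $F$ of minimum covers. The face induced by the rank inequality is the *optimal face*.

For a non-empty proper subset $E$ of $\mathcal E$, the *cutset* $S_E$ consists of the subsets meeting both $E$ and its complement. It is *critical* if deleting it lowers $\gamma$. The *critical graph* has node set $\mathcal E$. It joins $e$ and $f$ if deleting the subsets that contain both lowers $\gamma$.

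**Proposition 1.** *Suppose that every subset has at least three elements.*

1. *The polytope $\mathcal Q$ is full-dimensional, the bounds $x_e\geqslant0$ and $x_e\leqslant1$ are facets, and every other facet can be written $\alpha x\geqslant\gamma$ (Nobili and Sassano, 1989).*
2. *The rank inequality is a facet if and only if $T=\{0\}$ (Lamothe et al., 2023).*
3. *If it is a facet, then every cutset is critical (Cornuéjols and Sassano, 1989).*
4. *If the critical graph is connected, then it is a facet (Sassano, 1989).*

We write *whp* for "with probability tending to 1 as $n\to\infty$". The hypothesis of Proposition 1 holds whp. Statements concern arbitrary sequences $m=m(n)$, so we may pass to subsequences in proofs. The letter $\varepsilon$ denotes a fixed number in $(0,1)$.

We use two correlation inequalities on product spaces. Increasing functions have non-negative covariance (Harris, 1960). Moreover, let $X$ count the occurrences of increasing events $A_i$, and let $\Delta=\sum\mathbb P(A_i\cap A_j)$ over the ordered pairs of distinct dependent events. Then Janson's inequalities, in the form proved by Riordan and Warnke (2015), give

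$$\mathbb P(X=0)\leqslant e^{-\mathbb EX+\Delta/2},\qquad \mathbb P(X=0)\leqslant e^{-(\mathbb EX)^2/(\mathbb EX+\Delta)}.\tag{1}$$

For $J\subseteq\mathcal E$, let $z_J$ be the number of subsets disjoint from $J$. We call $J$ *typical* if $|z_J-q^{|J|}m|\leqslant\sqrt m\ln n$. By Hoeffding's inequality, all sets of bounded size are typical with probability $1-n^{-\omega(1)}$.

A $j$-cover is a cover with exactly $j$ elements. The expected number of $j$-covers is $\mu_j=\binom nj(1-q^j)^m$. Let $k$ be the least $j$ with $\mu_j\geqslant1/n$, and let $H$ be the family of $k$-covers. We set

$$\pi=(1-q^k)^m,\quad \mu=\mu_k,\quad \lambda=mq^k,\quad \theta=\frac{\lambda}{k\ln n},\quad d=\frac{k\mu}{n},\quad \nu=ne^{-d}.$$

Thus $d$ is the expected number of $k$-covers containing a given element. The parameter $\nu$ will estimate the size of $U(H)$.

**Lemma 1.** *We have $k=\log_{1/q}m-\Theta(\ln\ln n)$, $\ q-o(1)\leqslant\theta\leqslant1+o(1)$ and $\mu_{k+1}=n^{\Omega(\ln n)}$. Moreover, $\gamma\geqslant k$ whp.*

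**Proof.** If $q^j\geqslant n^{-a/2}$, then $\mu_j\leqslant n^j\exp(-n^{a/2})<1/n$. If $j=\lceil\log_{1/q}m\rceil$, then $\mu_j\geqslant1$. Hence $k=\Theta(\ln n)$. For $j=\Theta(\ln n)$,

$$\ln\mu_j=(1+o(1))\,j\ln n-(1+o(1))\,mq^j.\tag{2}$$

Taking $j=k-1$ and $j=k$ gives the bounds on $\theta$. Thus $mq^k=\Theta(\ln^2n)$, which gives the formula for $k$. Taking $j=k+1$ gives $\ln\mu_{k+1}\geqslant(p-o(1))k\ln n$. Finally, $\mathbb P(\gamma<k)\leqslant\mu_{k-1}<1/n$. □

**Definition 1.** The value $m$ is *exceptional* if $n^{\ln(1/q)}<m<n^{0.51}$ and $|\mu-n|<(n/m)\ln^{12}n$.

There is no exceptional value when $p\geqslant0.4$, since $\ln(1/0.6)>0.51$. In general, an exceptional value satisfies $|\mu/n-1|=O(q^k\ln^{10}n)$, and one more subset multiplies $\mu_k$ by $1-q^k$. So there are $O(\ln^{10}n)$ exceptional values for each $k$, and $O(\ln^{11}n)$ in total.

## 3 Comparison with a binomial hypergraph

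We will often add or remove subsets while keeping $k$ fixed. Adding a subset can only remove members of $H$, and it multiplies $\mu$ by $1-n^{-\Omega(1)}$. The auxiliary results are therefore stated for any $m$ and $k$ satisfying one of the following conditions.

- **(A)** $k=\Theta(\ln n)$ and $1/n\leqslant\mu=O(n)$.
- **(B)** Condition (A) holds and $\nu=O(1)$.

Under (A), Equation (2) gives $\lambda=(1+o(1))k\ln n$ and $m=n^{\Theta(1)}$. Under (B), we also have $\mu=\Theta(n)$ and $d=\Theta(\ln n)$.

### 3.1 Pairs of covers

For a $k$-set $c$, let $I_c$ indicate that $c$ is a cover. It is an increasing function of the columns of $B$ indexed by $c$. Summing over ordered pairs, we define

$$D=\sum_{c\neq c'}\operatorname{Cov}(I_c,I_{c'}),\qquad \Delta=\sum_{c\neq c',\ c\cap c'\neq\emptyset}\mathbb E[I_cI_{c'}].$$

**Lemma 2.** *Assume (A). Let $j(i)=\max(1,k-1-i)$ and $\lambda'=(1+o(1))\lambda$. Then*

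$$\sum_{i=1}^{k-1}\Big(\frac{k^2}{n}\Big)^i\Big(e^{\lambda'q^{j(i)}}-1\Big)=O\Big(\frac{\ln^6n}{nm}\Big).\tag{3}$$

*Consequently, $D=O(\mu^2\ln^6n/(nm))$ and $\Delta=O(\mu^2k^2/n)$.*

**Proof.** A term with $\lambda'q^{j(i)}\leqslant1$ is at most $2\lambda'q^{k-1}(k^2/(nq))^i$. These terms sum to $O(\lambda q^kk^2/n)=O(\ln^6n/(nm))$. Every other term has $i\geqslant k-O(\ln\ln n)$. Since $j(i)\geqslant1$, such a term is at most $n^{-(1-o(1))k}e^{\lambda'q}=n^{-(p-o(1))k}$. This proves (3).

Disjoint sets have independent indicators. If $|c\cap c'|=i$ with $1\leqslant i<k$, then

$$\mathbb E[I_cI_{c'}]=(1-2q^k+q^{2k-i})^m\leqslant\pi^2\exp\big(\lambda q^{k-i}/(1-q^k)^2\big),$$

and $k-i\geqslant j(i)$. Given $c$, the proportion of $k$-sets meeting it in $i$ elements is at most $(k^2/n)^i$. Both bounds now follow from (3). □

In particular, $\operatorname{Var}|H|\leqslant\mu+D$ under (A). Hence $|H|=(1+o(1))\mu$ whp if (A) holds and $\mu\to\infty$.

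**Lemma 3.** *Consider a random instance with $n'=n-O(1)$ elements and $m'$ subsets. If $\ell=\Theta(\ln n)$ and $m'q^\ell\leqslant(1-\varepsilon)\ell\ln n$, it has an $\ell$-cover with probability $1-\exp(-\Omega(n/\ln^2n))$.*

**Proof.** By (2), the expected number of $\ell$-covers exceeds $n'$. Add subsets until it first drops below $n'$. Then (A) holds, $\Delta=O(n\ell^2)$, and the second inequality of (1) applies. □

### 3.2 The coupling

Let $H'$ be a random family containing each $k$-set independently with probability $\pi$. The next proof uses the covariance argument for associated variables of Newman (1980). See Boutsikas and Koutras (2000) for a version concerning sums.

**Lemma 4.** *There is a coupling of $H$ and $H'$ with $\mathbb E|H\triangle H'|\leqslant D$.*

**Proof.** By Kantorovich–Rubinstein duality, it suffices to prove $|\mathbb Eh(H)-\mathbb Eh(H')|\leqslant D$ for every function $h$ that changes by at most 1 when one set is added. Take $H'$ independent of $B$, with indicators $I'_c$. Order the $k$-sets and replace the $I'_c$ by the $I_c$ one at a time.

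The step at $c$ changes the expectation by $\mathbb E[(I_c-I'_c)g]=\operatorname{Cov}(I_c,g)$, where $g$ is the increment of $h$ in coordinate $c$. This increment depends on the $I_{c'}$ with $c'<c$ and the $I'_{c'}$ with $c'>c$. It changes by at most 2 when one of them changes. For fixed $H'$, both functions $2\sum_{c'<c}I_{c'}\pm g$ are therefore increasing in $B$. Harris's inequality gives

$$|\operatorname{Cov}(I_c,g)|\leqslant2\sum_{c'<c}\operatorname{Cov}(I_c,I_{c'}).$$

Summing over $c$ completes the proof. □

We use this coupling from now on. Under (B), Markov's inequality shows that whp

$$|H\triangle H'|\leqslant t,\qquad\text{where } t=\lceil(n/m)\ln^7n\rceil\leqslant n^{1-\Omega(1)}.\tag{4}$$

For a family $F$ of $k$-sets, let $\rho(F)=|F|/\binom nk$.

**Lemma 5.** *Assume (B). Let $M=O(n)$ be a positive integer. Let $\mathcal F$ be a deterministic collection of families with $\sum_{F\in\mathcal F}\rho(F)^M\leqslant e^{-t\ln^2n}$. Then whp either $|H'|<M+t$ or $H$ is contained in no member of $\mathcal F$.*

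**Proof.** Given $|H'|\geqslant M+t$, choose $M+t$ members of $H'$ at random. They form a uniformly random family of that size. If (4) holds and $H\subseteq F$, at least $M$ of them lie in $F$. The latter event has probability at most $(M+t)^t\rho(F)^M$, and $(M+t)^t=e^{O(t\ln n)}$. A union bound concludes. □

To bound $\rho(F)$, we may replace a uniform $k$-set by $k$ independent uniform elements. This changes probabilities by at most $k^2/n$.

## 4 Tilting vectors of the rank inequality

Let $w_0=\lfloor n/\ln^5n\rfloor$. We call a set of elements *small* if its size is at most $w_0$. Small sets are treated directly, because the error $t$ in (4) is too large for them. Larger sets are treated with the coupling.

### 4.1 Small sets

A set $W$ is *closed* if no member of $H$ meets it in exactly one element. The support of a vector of $T(H)$ is closed, and so is every subset of $U(H)$.

**Lemma 6.** *Assume (B). Then whp every small closed set is contained in $U(H)$. Moreover, $|U(H)|$ is asymptotically Poisson with mean $\nu$.*

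**Proof.** **Upper bound for a fixed set.** Fix $W$ of size $w\leqslant w_0$ and condition on its columns, assuming that its singletons and pairs are typical. Consider the events that $\{e\}\cup c$ is a cover, where $e\in W$ and $c$ is a $(k-1)$-subset of $\mathcal E\setminus W$. Such an event is increasing in the columns of $c$. Its conditional probability is

$$\pi_e=(1-q^{k-1})^{z_{\{e\}}}=(1\pm n^{-\Omega(1)})\,\pi.$$

The expected number of these events is thus

$$\binom{n-w}{k-1}\sum_{e\in W}\pi_e\geqslant wd\,\big(1-O(wk/n)-n^{-\Omega(1)}\big)=w(d-o(1)).$$

Two distinct events, given by $(e,c)$ and $(f,c')$, are independent unless $i=|c\cap c'|\geqslant1$. In that case, their joint probability is

$$\pi_e\pi_f\Big(1+\frac{q^{2k-2-i}-q^{2k-2}}{(1-q^{k-1})^2}\Big)^{z_{\{e,f\}}}\leqslant(1+o(1))\,\pi^2\exp\big((1+o(1))\lambda q^{j(i)}\big).$$

Indeed, if $e\neq f$, then $z_{\{e,f\}}=(1+o(1))q^2m$ and $i\leqslant k-1$. If $e=f$, then $z_{\{e,f\}}=(1+o(1))qm$ and $i\leqslant k-2$.

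Given $(e,c)$, at most $w\binom{n-1}{k-1}(k^2/n)^i$ pairs $(f,c')$ have overlap $i$. By (3), the dependent pairs contribute $O(w^2d^2k^2/n)=o(w)$ to (1). Hence $W$ is closed with conditional probability at most $e^{-w(d-o(1))}$, uniformly in $W$.

**Counting closed sets.** Let $Y_w$ count the closed $w$-sets and $Z_w$ the $w$-subsets of $U(H)$. Set both to zero if some singleton or pair of $\mathcal E$ is not typical. Then $Z_w\leqslant Y_w$ and, uniformly for $w\leqslant w_0$,

$$\mathbb EY_w\leqslant\big((1+o(1))\nu\big)^w/w!.$$

For fixed $w$, Harris's inequality gives

$$\mathbb P(W\subseteq U(H))\geqslant(1-\pi)^{w\binom{n-1}{k-1}}=(1-o(1))e^{-wd}.$$

Atypical columns have probability $n^{-\omega(1)}$, so $\mathbb EZ_w\geqslant\nu^w/w!-o(1)$. Since $\nu$ is bounded, dominated convergence gives $\sum_{1\leqslant w\leqslant w_0}\mathbb E(Y_w-Z_w)\to0$. This is the first claim. We also obtain $\mathbb EZ_w=\nu^w/w!+o(1)$, and the method of moments gives the second. □

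### 4.2 Large sets

**Lemma 7.** *Assume (B). Then whp every small set is disjoint from some member of $H$.*

**Proof.** For each $W$ of size $w_0$, the family of $k$-sets meeting $W$ has density at most $kw_0/n\leqslant1/2$. There are $e^{o(n)}$ such families. Apply Lemma 5 with $M=\lfloor\mu/2\rfloor$, noting that $|H'|\geqslant M+t$ whp. □

**Lemma 8.** *Assume (B), and let $s=t\lceil\ln^3n\rceil$. Then whp the following holds if $|H'|\geqslant n+2s$. For every $W$ with $w_0<|W|\leqslant n/2$, both parities occur among the numbers $|c\cap W|$, $c\in H$.*

**Proof.** We apply Lemma 5 with $M=n+s\leqslant2n$. Write $w=|W|$, $x=w/n$ and $y=1-2x$. The $k$-sets meeting $W$ with a prescribed parity have density

$$\rho\leqslant\tfrac12(1+y^k)+k^2/n.$$

**Case $x\geqslant(\ln k)/k$.** Here $y^{k-2}\leqslant1/4$ for large $n$, so $My^k\leqslant ny^2/2$. Hoeffding's inequality gives $\binom nw\leqslant2^ne^{-ny^2/2}$. Therefore

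$$\binom nw\rho^M\leqslant2^{n-M}\exp\big(-ny^2/2+My^k+2Mk^2/n\big)\leqslant2^{-s}e^{4k^2}.$$

**Case $x<(\ln k)/k$.** Here $y^k\leqslant e^{-2xk}$ and $k^2/n=o(\min(1,xk))$. Hence $\rho\leqslant\exp(-\min(1,xk)/3)$, and $\rho^M\leqslant\exp(-wk/(3\ln k))$. Since $w>w_0$, we have $\binom nw=e^{O(w\ln\ln n)}$. Thus $\binom nw\rho^M\leqslant e^{-w}$.

The total over both parities and all sizes is at most $n2^{-s}e^{4k^2}+2e^{-w_0}$. This is less than $e^{-t\ln^2n}$ for large $n$. □

### 4.3 Characterizing the rank facet

**Proposition 2.** *Assume (B), and that $m\geqslant n^{0.51}$ or $|\mu-n|\geqslant(n/m)\ln^{12}n$. Then whp, if $|H|\geqslant n$, the space $T(H)$ is spanned by the vectors $\mathbf e_u$, $u\in U(H)$.*

**Proof.** **The size of $H'$.** We claim that whp $|H'|$ differs from $n$ by more than $2s$. It is binomial with mean $\mu$ and variance $\Theta(n)$, so its atoms have mass $O(n^{-1/2})$. This proves the claim when $s=o(\sqrt n)$, in particular when $m\geqslant n^{0.51}$. Otherwise we may assume $s=\Omega(\sqrt n)$. Then $|\mu-n|/s\to\infty$, and Chebyshev's inequality applies.

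By (4), we may therefore assume that $|H|\geqslant n$ implies $|H'|\geqslant n+2s$. We also assume the conclusions of Lemmas 6, 7 and 8.

**Reduction modulo 2.** Let $E'=\mathcal E\setminus U(H)$, and suppose that the conclusion fails. Then $T(H)$ contains a non-null rational vector $\beta$ supported on $E'$. This vector is not constant on $E'$, since it sums to zero on each member of $H$.

Subtract $\beta_e\mathbb 1_{E'}$ for some $e\in E'$, and rescale to obtain an integer vector whose entries have no common divisor. This vector has the same sum on all members of $H$. Its odd entries form a non-empty proper subset $W$ of $E'$, and the parity of $|c\cap W|$ is constant over $H$. The same is true of $E'\setminus W$, so we may assume $|W|\leqslant n/2$.

By Lemma 8, $W$ is small. By Lemma 7, the constant parity is even, so $W$ is closed. Lemma 6 then gives $W\subseteq U(H)$, a contradiction. □

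**Corollary 1.** *If $j=\Theta(\ln n)$ and $\mu_j\geqslant(3+2\ln n/j)\,n$, then whp the $j$-covers span $\mathbb R^n$.*

**Proof.** Add subsets until $\mu_j$ first drops to this bound or below. With $j$ in the role of $k$, the hypotheses of Proposition 2 now hold and $\nu\to0$. Whp $|H|\geqslant n$, and $U(H)=\emptyset$ by Lemma 6. Hence $T(H)=\{0\}$. The members of $H$ are also covers of the original instance. □

We now return to the value of $k$ defined in Section 2.

**Theorem 1.** *If $m$ is not exceptional, then whp the rank inequality is a facet if and only if $N\geqslant n$ and $U=\emptyset$.*

**Proof.** The two conditions are necessary by Proposition 1. By Lemma 1 and Corollary 1, whp $\gamma\geqslant k$ and the $(k+1)$-covers span $\mathbb R^n$. So whp either $H=\emptyset$, $\gamma=k+1$ and the inequality is a facet, or $H$ is the family of minimum covers. Let $K=3+2\ln n/k$. Passing to subsequences, we distinguish three cases.

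**Case 1: $\mu\geqslant Kn$.** By Corollary 1, whp $\gamma=k$ and the inequality is a facet.

**Case 2: $\mu<Kn$ and $\nu\to\infty$.** Fix $L>0$ and remove subsets until $\nu$ first drops below $L$. Each removal changes $d$ by $o(1)$, so the new instance satisfies (B) with $\nu=L-o(1)$. Removing subsets can only shrink $U(H)$. By Lemma 6, the original instance satisfies $\mathbb P(U(H)=\emptyset)\leqslant e^{-L}+o(1)$. As $L$ is arbitrary, $U(H)\neq\emptyset$ whp, and the equivalence holds.

**Case 3: $\mu<Kn$ and $\nu=O(1)$.** Then (B) holds and $\gamma=k$ whp. If $m\leqslant n^{\ln(1/q)}$, Lemma 1 gives $k\leqslant\ln n-\Omega(\ln\ln n)$, and hence

$$\mu=nd/k\geqslant n+n/k.\tag{5}$$

Every non-exceptional $m$ therefore satisfies the hypotheses of Proposition 2, which concludes the proof. □

The division into Cases 1–3 will be used again. The arguments in Cases 1 and 2 are valid for exceptional $m$ as well.

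**Theorem 2.** *Let $\mu^*=n\max(1,\ln n/k)$. The following statements hold for every $m$.*

1. *Whp $\gamma\in\{k,k+1\}$, and $\mathbb P(\gamma=k+1)=e^{-\mu}+o(1)$. Whp the rank inequality is a facet if $\gamma=k+1$.*
2. *If $\mu\geqslant(1+\varepsilon)n$, it is a facet with probability $e^{-\nu}+o(1)$. In particular, it is a facet whp if $\mu\geqslant(1+\varepsilon)\mu^*$.*
3. *If $\mu\to\infty$ and $\mu\leqslant(1-\varepsilon)\mu^*$, then whp it is not a facet.*

**Proof.** For the first statement, it remains to estimate $\mathbb P(H=\emptyset)$. If $\mu$ is bounded, then $D\to0$, so $H=H'$ whp and the probability is $e^{-\mu}+o(1)$. If $\mu\to\infty$, it tends to zero by Lemma 2 or Corollary 1.

In the second statement, $m$ is not exceptional, and whp $\gamma=k$ and $N\geqslant n$. In each of Cases 1–3, $\mathbb P(U(H)=\emptyset)=e^{-\nu}+o(1)$. Theorem 1 applies.

In the third, $\gamma=k$ whp. If $\mu^*=n$, then $N<n$ whp. Otherwise $\nu\geqslant n^\varepsilon$, and Case 2 applies. □

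As subsets are added, the rank inequality thus goes through a cycle. It is a facet while $\mu$ is above $\mu^*$, ceases to be one below $\mu^*$, and is a facet again once $\gamma$ increases.

## 5 The tilted inequalities

We now describe the facets that contain the optimal face when the rank inequality is not itself a facet. If $\alpha x\geqslant\gamma$ is such a facet, then $\alpha-\mathbb 1$ is a non-null tilting vector.

### 5.1 Elements in no minimum cover

**Theorem 3.** *Suppose that $m$ is not exceptional and $\nu=O(1)$. Then whp the following holds if $N\geqslant n$. The space $T$ is spanned by the $\mathbf e_u$, $u\in U$. If $U\neq\emptyset$, the facets containing the optimal face are exactly*

$$x_u\geqslant0\qquad\text{and}\qquad\sum_{e\neq u}x_e\geqslant k\qquad(u\in U).$$

**Proof.** In Case 1, $T=\{0\}$ and $U=\emptyset$ whp. We may thus assume Case 3, where the first claim is Proposition 2.

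**Covers with a prescribed trace.** Fix $r$, and let $\emptyset\neq J\subseteq V$ with $|V|\leqslant r$. Condition on the columns of $V$, with $J$ typical. We have

$$z_J\,q^{k+1-|J|}=(q+o(1))\,k\ln n.$$

By Lemma 3, the subsets missed by $J$ can be covered by $k+1-|J|$ elements outside $V$, except with probability $n^{-\omega(1)}$. We take a union bound over $V$ and $J$. Since $|U|$ is bounded in probability, whp every non-empty $J\subseteq U$ equals $c\cap U$ for some $(k+1)$-cover $c$.

**The listed inequalities are facets.** The inequality $(\mathbb 1-\mathbf e_u)x\geqslant k$ is valid, because a cover containing $u$ has at least $k+1$ elements. It is tight on the minimum covers, which span the coordinate subspace of $\mathcal E\setminus U$. It is also tight on the $(k+1)$-covers with traces $\{u\}$ and $\{u,u'\}$ on $U$. Together these covers span $\mathbb R^n$. The bounds $x_u\geqslant0$ are facets by Proposition 1.

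**There are no others.** By Lemma 7, no facet $x_e\leqslant1$ contains the optimal face. A facet other than a bound that contains it has the form $(\mathbb 1-y)x\geqslant k$, with $y$ supported on $U$. The covers found above give $\sum_{u\in J}y_u\leqslant1$ for all $J\subseteq U$. We can therefore choose $y'\geqslant\max(y,0)$, supported on $U$, with entries summing to 1. Then

$$\mathbb 1-y=\sum_{u\in U}y'_u(\mathbb 1-\mathbf e_u)+\sum_{u\in U}(y'_u-y_u)\mathbf e_u.$$

The facet is a non-negative combination of the listed ones, so it is one of them. □

### 5.2 Too few minimum covers

The tilting vectors that Lamothe et al. (2023) exhibit for rank inequalities have at most three distinct entries. The next theorem shows that no such vector exists on a random instance with $U=\emptyset$.

**Theorem 4.** *Let $\zeta=\min\{1,\ln(1/q)/(11b)\}$. For every $m$, whp the following holds if $U=\emptyset$. Every non-null tilting vector has more than $k^\zeta$ distinct entries. If the rank inequality is not a facet, every facet containing the optimal face has more than $k^\zeta$ distinct coefficients.*

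**Proof.** Only Case 3 needs an argument. There, $\mu/n=d/k\geqslant(1-o(1))\ln(1/q)/b$, so $\zeta n\leqslant\mu/10$ for large $n$. Let $r=\lfloor k^\zeta\rfloor$. Consider a vector $\beta$ with at most $r$ distinct entries. Let $W$ be the complement of its largest level set, and put $w=|W|$ and $x=w/n$.

**Small $W$.** Suppose that $\beta\in T$. By Lemma 7, some minimum cover avoids $W$, so $\beta$ vanishes outside $W$. Then $W$ is the support of $\beta$ and is closed. Lemma 6 gives $W\subseteq U=\emptyset$, so $\beta=0$.

**Density for large $W$.** Let $F_\beta$ be the family of $k$-sets orthogonal to $\beta$. Following Ferber et al. (2022), generate $k$ independent elements by drawing $k$ independent pairs and keeping a random member of each. Let $Y$ count the pairs on which $\beta$ takes two different values. It is binomial with $k$ trials and success probability at least $x$.

Given the pairs, the Littlewood–Offord bound of Erdős (1945) shows that the sum is zero with probability at most $\binom{Y}{\lfloor Y/2\rfloor}2^{-Y}$. This is at most $(Y+1)^{-1/2}$, and at most $1/2$ when $Y\geqslant1$. Since $\mathbb E[1/(Y+1)]\leqslant1/(xk)$, we obtain

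$$\rho(F_\beta)\leqslant\min\Big\{\tfrac12\big(1+(1-x)^k\big),\ (xk)^{-1/2}\Big\}+k^2/n.\tag{6}$$

**Number of families.** For a given $w$, there are at most $\binom nw r^w$ partitions into level sets. Given the partition, membership in $F_\beta$ depends only on the numbers of elements taken from the $r$ classes. The admissible vectors of numbers are the points of $\{0,\dots,k\}^r$ in a linear subspace. This subspace can be taken to be spanned by $r$ of these points. Hence there are at most $\binom nw r^w(k+1)^{r^2}$ families.

**Union bound.** We apply Lemma 5 with $M=\lfloor\mu/2\rfloor$ to the families with $w>w_0$.

If $x\leqslant k^{-1/2}$, there are $e^{O(w\ln\ln n)}$ families. The first bound in (6) gives $\rho^M\leqslant e^{-\Omega(n\min(1,xk))}\leqslant e^{-\Omega(w\sqrt k)}$.

If $x>k^{-1/2}$, there are at most $e^{(\zeta+o(1))n\ln k}$ families. The second bound gives $\rho^M\leqslant e^{-(1/8-o(1))\mu\ln k}$.

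The total is $e^{-\Omega(w_0)}$, so whp no such $F_\beta$ contains $H$. This proves the first claim. The second follows, because $U=\emptyset$ and Lemma 7 prevent a bound from containing the optimal face. □

A power of $\ln n$ is the correct order when $N\leqslant(1-\varepsilon)n$. This is Siegel's pigeonhole argument. With $R=\lfloor\gamma^{1/\varepsilon}\rfloor$, we have $(R+1)^n>(\gamma R+1)^N$. Thus two vectors of $\{0,\dots,R\}^n$ have the same sum on every minimum cover. Their difference is a non-null tilting vector with at most $2R+1$ distinct entries.

## 6 The classical conditions on random instances

### 6.1 Necessary condition of Cornuéjols and Sassano (1989)

**Theorem 5.** *For every $m$, whp all cutsets are critical if and only if $U=\emptyset$. Moreover:*

1. *if $m\leqslant n^{\ln(1/q)}$, then whp the rank inequality is a facet if and only if all cutsets are critical;*
2. *if $\nu\to0$ and $\mu\leqslant(1-\varepsilon)n$, then whp all cutsets are critical and the rank inequality is not a facet.*

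**Proof.** Let $u\in U$. The cutset $S_{\{u\}}$ consists of the subsets containing $u$. If the other subsets had a cover of size less than $\gamma$, adding $u$ would give a minimum cover containing $u$. So this cutset is not critical.

For the converse, we use the argument of Lamothe et al. (2023). Suppose that $S_E$ is not critical, and let $c,c'$ be minimum covers. The set $(c\cap E)\cup(c'\setminus E)$ covers $\mathcal S\setminus S_E$, so $|c\cap E|\geqslant|c'\cap E|$. All minimum covers therefore meet $E$ in the same number $j$ of elements. Then $\gamma\mathbb 1_E-j\mathbb 1$ is a tilting vector with exactly two distinct entries. By Theorem 4, whp this implies $U\neq\emptyset$.

For statement 1, $m$ is not exceptional. In Case 3, Equation (5) and Chebyshev's inequality give $N\geqslant n$ whp. In all three cases, the inequality is thus whp a facet exactly when $U=\emptyset$. For statement 2, Lemmas 2 and 6 give $N<n$ and $U=\emptyset$ whp. □

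The exponent in statement 1 is best possible. For any fixed $\delta>0$, choose $k=\lceil(1+\delta)\ln n\rceil$ and then $m$ with $\mu=(1+o(1))n/(1+\delta/2)$. The hypotheses of statement 2 hold for small $\varepsilon$, and $m=n^{(1+\delta)\ln(1/q)+o(1)}$. The proof also shows that Proposition 8 of Lamothe et al. (2023), which only asks for a set $E$ with constant intersection sizes, whp detects no further case.

### 6.2 Sufficient condition of Sassano (1989)

Recall that $\theta$ lies between $q-o(1)$ and $1+o(1)$, and note that $q<1/(1+p)<1$. The second part of the next theorem uses the first moment bound on pairs of solutions, familiar from random constraint satisfaction (Achlioptas and Ricci-Tersenghi, 2006).

**Theorem 6.** *Suppose that $\theta\leqslant1-\varepsilon$. Then whp $\gamma=k$ and the rank inequality is a facet. Moreover:*

1. *if $\theta\leqslant\frac1{1+p}-\varepsilon$, then whp the critical graph is complete;*
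2. *if $\theta\geqslant\frac1{1+p}+\varepsilon$, then whp the critical graph has no edge, and any two distinct minimum covers satisfy $|c\setminus c'|>(2\theta-1-\varepsilon)k$.*

**Proof.** By (2), $\mu=n^{\Omega(k)}$, so Case 1 applies.

**Statement 1.** Fix distinct $e,f$ and condition on their columns, with $\{e\}$, $\{f\}$ and $\{e,f\}$ typical. The number of subsets not containing both is

$$m'=z_{\{e\}}+z_{\{f\}}-z_{\{e,f\}}=(1+o(1))\,q(1+p)\,m.$$

Hence $m'q^{k-1}=((1+p)\theta+o(1))k\ln n$, and $(1+p)\theta\leqslant1-\varepsilon$. By Lemma 3, these subsets have a $(k-1)$-cover except with probability $n^{-\omega(1)}$. Since $\gamma=k$ whp, all pairs are edges whp.

**Statement 2.** The expected number of ordered pairs of $k$-covers with $|c\setminus c'|=j$ is at most

$$2^kn^{k+j}(1-2q^k+q^{k+j})^m\leqslant\exp\Big(k\ln n\,\Big[1+\frac jk-\theta(2-q^j)+o(1)\Big]\Big).$$

Fix $j_0$ with $q^{j_0}\leqslant\varepsilon/2$. For $1\leqslant j<j_0$, the bracket is at most $1-\theta(1+p)+o(1)\leqslant-\varepsilon+o(1)$. For $j_0\leqslant j\leqslant(2\theta-1-\varepsilon)k$, it is at most $-\varepsilon/2+o(1)$. So whp no such pair exists.

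Finally, an edge $ef$ of the critical graph yields two minimum covers $c\cup\{e\}$ and $c\cup\{f\}$. This is the excluded case $j=1$. □

In the second range, $2\theta-1-\varepsilon$ is at least $(1-p)/(1+p)$. The inequality is then a facet although any two minimum covers differ in a constant fraction of their elements. Allowing exchanges of $o(\ln n)$ elements in place of one would therefore add no edge to the critical graph.

**Corollary 2.** *Choose the integer $m\in[n^a,n^b]$ with probability proportional to $1/m$, and then draw the instance. The rank inequality is a facet with probability tending to 1. The critical graph is connected with probability tending to*

$$\frac{\ln(1-p^2)}{\ln(1-p)}.$$

**Proof.** By (2), the values of $m$ with $k=j$ form an interval with endpoints $(q+o(1))q^{-j}j\ln n$ and $(1+o(1))q^{-j}j\ln n$, uniformly for $j=\Theta(\ln n)$. The range $[n^a,n^b]$ contains an unbounded number of these intervals. So $\ln\theta$ is asymptotically uniform on $[\ln q,0]$.

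Apply Theorem 6 and let $\varepsilon\to0$. The limiting probability that $\theta<1/(1+p)$ is $\ln(q(1+p))/\ln q$, and $q(1+p)=1-p^2$. □

The limit is about $0.415$ for $p=1/2$, and it is asymptotic to $p$ as $p\to0$.

## 7 Concluding remarks

For fixed $p$ and polynomially many subsets, the rank inequality of a random instance is usually a facet. Outside the exceptional values of $m$, it fails whp only for the two trivial reasons. The cutset condition detects elements that lie in no minimum cover, but it does not detect a shortage of minimum covers. The critical graph misses a positive proportion of the facets, because minimum covers move far apart while they still span the space.

We have not proved Theorem 1 for the exceptional values of $m$. For them, the error in our coupling may exceed the fluctuations of the number of covers, although we expect the statement to remain true. The case $p\to0$ and inequalities with arbitrary coefficients also remain open.
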